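# Nearly Tight Lower Bounds for Two-Timescale Gradient Descent in Graph Learning with a Network Games Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The social welfare of a network game can serve as a prior for learning a graph from smooth signals. Two-timescale gradient descent (TTGD) drives the squared stationarity residual of the resulting bilevel program to $O(1/K)$ in $K$ iterations. We determine how far this guarantee can be improved, for constant step sizes, fixed model parameters and worst-case initial graphs.

For the linear game with a large number $N$ of nodes, and any accuracy $\varepsilon\le1$ down to $2^{-aN}$ for a constant $a>0$, we construct an instance with $O(\log(N/\varepsilon))$ signals and initial gap $O(N)$. On it, TTGD needs $\Omega(N^3\varepsilon^{-2}/\log^3(N/\varepsilon))$ iterations to reach KKT residual $\varepsilon$, for every upper-level step size. With such a gap and a suitable step size, $O(N^3\varepsilon^{-2})$ iterations always suffice. On the same instance, a step size permitted by the original analysis makes TTGD oscillate forever.

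On a fixed instance with a small step size, the rate improves to $o(1/K^2)$ if the interaction function is analytic. In contrast, for every $\nu>0$ we construct one instance, with an admissible $C^2$ interaction function, on which the rate is $\Omega(K^{-1-\nu})$ for all $K$.

## I. Introduction

When few graph signals are observed, graph learning depends on prior information. Zhang, Liu, Wai and So [1] proposed to reward graphs on which a network game has high equilibrium welfare. They called the resulting problem graph learning with network games prior (GLGP) and gave an $O(1/K)$ stationarity guarantee for TTGD.

This is the generic rate of smooth nonconvex optimization, and there are reasons to expect better from GLGP. Its feasible set is a product of simplices, its data term is strongly convex, and its lower level is a monotone contraction. For the linear game its objective is a rational function. We show that this structure does not help in the worst case. Our contributions, summarized in Table I, are as follows.

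- For the linear game, we determine the worst-case iteration complexity of constant-step TTGD in both $N$ and $\varepsilon$, up to logarithmic factors. The lower bound persists for exponentially many iterations.
- We show that the largest safe upper-level step size has order $N^{-2}$. The explicit rule in the appendix of [1] allows order $N^{-3/2}$, and it fails on our instance.
- We show that under the assumptions of [1], the exponent in $O(1/K)$ cannot be raised even if the constant may depend on the instance. For analytic interaction functions it can be doubled.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Linear game, initial gap $O(N)$, $2^{-aN}\le\varepsilon\le1$: iterations to KKT residual $\varepsilon$ | $O(N^3\varepsilon^{-2})$ | $\Omega(N^3\varepsilon^{-2}/\log^3(N/\varepsilon))$ |
| Fixed instance, small step: squared residual | $O(K^{-1})$ | $\Omega(K^{-1-\nu})$, any $\nu>0$ |
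| The same, analytic interaction function | $o(K^{-2})$ | not studied |

*Table I. Worst-case behavior of TTGD with constant step sizes.*

**Related Works.** TTGD descends from [3]. The journal version [2] of [1] extends it to other functional priors, again with a sublinear upper bound. We know of no earlier lower bound for TTGD on GLGP.

For general smooth functions, $\varepsilon^{-2}$ queries are necessary in high dimension [4]. Following [5], the same exponent was recently obtained in fixed dimension [6], [7]. Those bounds cover all query algorithms, but they use general smooth functions chosen for the given accuracy. Slow examples for steepest descent appear in [8], [9], where the iterates escape to infinity. Our examples must lie in the GLGP family and on its compact domain. One is exactly quadratic on the face containing the iterates, and the other serves all accuracies at once.

Our chains of folding maps follow Nesterov's Chebyshev–Rosenbrock functions, whose long descent paths are studied in [10], [11]. We build the folds from the implicit Lagrangian of [12]. Piecewise linear circuits were encoded in quadratic programs by a different method in [13]. The $o(K^{-2})$ bound is a standard Łojasiewicz argument [14], [15], included for comparison.

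## II. Preliminary: Graph Learning with Network Games Prior

Let $X_1,\dots,X_N\in\mathbb R^M$ collect the values of $M$ signals at the $N$ nodes, and set $D_{ij}=\|X_i-X_j\|^2/(2M)$. Norms are Euclidean or Frobenius unless marked otherwise. The admissible graphs are
$$\mathcal S=\{W\ge0:\ \operatorname{diag}W=0,\ W\mathbf 1=c\mathbf 1\}.$$
The game has marginal benefits $b\in[0,1]^N$ and an interaction function $f$ satisfying the assumption of [1].

**H1.** We have $0<c<1$. The function $f:\mathbb R_+\to\mathbb R_+$ is twice differentiable, with $f(0)=0$, $0\le f'\le1$ and $-1\le f''\le0$.

Put $Y=1/(1-c)$. The equilibrium $\bar y(W)\in[0,Y]^N$ is the unique solution of $y=b+Wf(y)$. GLGP minimizes
$$\ell(W)=\langle D,W\rangle+\beta\|W\|^2-\lambda\mathbf 1^\top\bar y(W)$$
over $\mathcal S$. Implicit differentiation gives $\nabla\ell(W)=g(W,\bar y(W))$, where
$$g(W,y)=D+2\beta W-\lambda\mu f(y)^\top,\qquad \mu=\mathbf 1+\operatorname{Diag}(f'(y))W^\top\mu. \tag{1}$$
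TTGD is the iteration
$$y^{k+1}=(1-\alpha)y^k+\alpha\big(b+W^kf(y^k)\big),\qquad W^{k+1}=\operatorname{Proj}_{\mathcal S}\big(W^k-\gamma g(W^k,y^{k+1})\big).$$
We start it at $y^0=\bar y(W^0)$. Then $y^k\in[0,Y]^N$ for all $k$.

Let $W^+=\operatorname{Proj}_{\mathcal S}(W-\gamma\nabla\ell(W))$ denote the exact step, and let $\mathcal N_{\mathcal S}$ denote the normal cone. The stationarity measure of [1] and the KKT residual are
$$r_\gamma(W)=\|W-W^+\|/\gamma,\qquad r_0(W)=\operatorname{dist}\big(0,\nabla\ell(W)+\mathcal N_{\mathcal S}(W)\big).$$
Since projections are nonexpansive, $r_\gamma\le r_0$. If $\nabla\ell$ is $L$-Lipschitz and $\gamma L\le1$, the optimality condition of the projection gives
$$\ell(W^+)\le\ell(W)-\frac{\|W^+-W\|^2}{2\gamma},\qquad r_0(W^+)\le2r_\gamma(W). \tag{2}$$

Throughout, $c,\alpha\in(0,1)$ and $\beta,\lambda>0$ are arbitrary but fixed. The letters $a,C$ denote positive constants that may change between occurrences. They depend only on these four parameters unless stated otherwise.

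## III. Limits of the Two-Timescale Gradient Algorithm

### A. Upper Bounds

We begin with the guarantee that the examples will match.

**Theorem 1.** *Assume H1. There is $C\ge1$ such that, for every instance and every $0<\gamma\le1/(CN^2)$,*
$$\min_{1\le k\le K}r_0(W^k)^2\le\frac{16\,(\ell(W^0)-\min_{\mathcal S}\ell)}{\gamma K}.$$
*If $f$ is also analytic on a neighborhood of $[0,Y]$, then for each fixed instance, $W^0$ and such $\gamma$, the left side is $o(K^{-2})$.*

The proof is in Appendix A. The analytic case covers $f(t)=t$ and $f(t)=\log(1+t)$, the two choices tested in [1].

### B. Structure of the Hard Instances

Give each node $i$ a nonempty set $\Gamma(i)\not\ni i$ of nodes that it *listens to*. Suppose that
$$D_{ij}\ge D_{il}+\Lambda\qquad\text{for all } l\in\Gamma(i),\ j\notin\Gamma(i)\cup\{i\}. \tag{3}$$
Let $\mathcal F$ be the face of $\mathcal S$ on which each row $i$ is supported in $\Gamma(i)$.

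**Lemma 1.** *If $\Lambda\ge2\beta+\lambda NY^2$, then $\operatorname{Proj}_{\mathcal S}(W-\gamma g(W,y))\in\mathcal F$ for all $W\in\mathcal F$, $y\in[0,Y]^N$ and $\gamma>0$.*

Hence TTGD started in $\mathcal F$, and the measure $r_\gamma$, can be computed on $\mathcal F$. We call a set of nodes with benefits, listening sets and signals satisfying (3) a *component*. Gradients and residuals of a component are taken relative to its face.

Components with the same $f$ can be combined. Pad and rescale their signals to a common dimension, and place them far apart along one new coordinate. The face is then a product, TTGD acts on each factor separately, and $r_\gamma^2$ is additive.

The next result says which functions a component can simulate. A *program* with bound $B$ is a function of $n$ variables $p=(z,v)$ of the form
$$Q(p)=p^\top Ap+h^\top p+h_0+\sum_i\theta_i(p_i),$$
with the following properties:

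- $A$ is a symmetric integer matrix with $A_{ii}\ge1$, and $|h_i|+\sum_j|A_{ij}|\le B$ for all $i$.
- The $\theta_i$ are $C^2$, and $Q$ is $(1/B)$-strongly convex in $v$.
- Some coordinates of $v$ may be constrained to be nonnegative. All other variables are free.

Write $F(z)=\min_vQ(z,v)$, with minimizer $v^*(z)$. Given $a_0>0$, call $z$ *small* if $\|(z,v^*(z))\|_\infty\le a_0$.

**Proposition 1.** *In either case below, and for every $\Lambda$, there are a component and an affine 1-Lipschitz map $W\mapsto z(W)$ on its face, with $\|z(W)\|_\infty\le1$, such that $E=(\ell-\mathrm{const})/\kappa$ satisfies:*

*(a) $E(W)\ge F(z(W))$. Every small $z$ equals $z(W)$ for some $W$ attaining equality.*

*(b) If $z(W)$ is small, then $\|\nabla F(z(W))\|\le Cr_0(W)$ and $E(W)\le F(z(W))+Cr_0(W)^2$.*

*Linear case: all $\theta_i$ vanish. Then $f(t)=t$, there are at most $Cn$ nodes and signals, and the positive constants $a_0,\kappa,C$ depend only on $B$ and the fixed parameters.*

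*Nonlinear case: $|\theta_i''|\le\eta_0$ on $[-1,1]$. Then $f$ is a suitable $C^2$ function satisfying H1, and the positive constants $\eta_0,a_0,\kappa,C$ depend only on $B$, $n$ and the fixed parameters.*

Lemma 1 and Proposition 1 are proved in Appendix B. The simulation is exact, which matters because the gradients in our examples can be exponentially small.

### C. Lower Bounds

**Theorem 2.** *Let $f(t)=t$. There are $a,C_0>0$ with the following property. For all $N\ge C_0$ and $2^{-aN}\le\varepsilon\le1$, there are an instance with $N$ nodes and $M\le C_0\log(N/\varepsilon)$ signals, and a graph $W^0$ with $\ell(W^0)-\min_{\mathcal S}\ell\le C_0N$, such that:*

*(i) If $0<\gamma\le C_0/N^2$, then*
$$r_\gamma(W^k)>\varepsilon\qquad\text{for all } k\le\frac{aN^3}{\varepsilon^2\log^3(N/\varepsilon)}.$$

*(ii) If $\gamma\ge C_0/N^2$, then one row of $W^k$ alternates forever between two vectors. For all $k$, we have $r_0(W^k)\ge aN^{3/2}$ and $r_\gamma(W^k)\ge a/(\gamma\sqrt N)$.*

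The proof, in Appendix C, combines a hub that forces small steps with many copies of an exponentially long valley.

The instance does not depend on $\gamma$. So the bound $O(N^3\varepsilon^{-2})$ from Theorem 1 is optimal up to $\log^3(N/\varepsilon)$, even if $\gamma$ is tuned to the instance. Taking $\varepsilon=2^{-aN}$ also rules out any bound $N^{O(1)}K^{-1-\nu}$ on $\min_kr_0(W^k)^2$ for the linear game, despite its asymptotic rate $o(K^{-2})$.

Part (ii) also corrects the explicit theorem in Appendix C of [1]. That statement allows
$$\gamma=\min\Big\{\frac{3}{4L_\ell},\ \frac{(1-c)\alpha}{4LL_y}\Big\},$$
where, in our setting, its constants satisfy $L_\ell=O(N^{3/2})$, $L=O(N)$ and $L_y=O(N^{1/2})$. For large $N$ this step size falls under (ii), so $\min_{k\le K}r_\gamma(W^k)$ does not tend to zero. The proof there uses the spectral radius $c$ as a bound on $\|W\|_2$, whereas a hub graph has $\|W\|_2\ge c\sqrt{N-1}$. The claim in the main text of [1], that some step size gives $O(1/K)$, remains true by Theorem 1.

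Our last result shows that analyticity cannot be dropped from Theorem 1.

**Theorem 3.** *For every $\nu>0$ there are one instance with $f\in C^2$ satisfying H1, a graph $W^0$, and $a_\nu>0$ such that, for every step size allowed in Theorem 1,*
$$\min_{0\le k\le K}r_\gamma(W^k)^2\ge a_\nu K^{-1-\nu}\qquad\text{for all }K\ge1.$$

The proof, in Appendix D, places ever longer valleys at ever smaller scales. Theorems 2 and 3 also hold, with the same proofs, for the exact iteration $W^{k+1}=(W^k)^+$. Solving the game exactly at every step therefore does not remove the obstruction.

## IV. Conclusions

For constant step sizes and initial gap $O(N)$, the worst-case complexity of TTGD on GLGP is $N^3\varepsilon^{-2}$ up to logarithmic factors, down to exponentially small $\varepsilon$. On a fixed instance, the attainable exponent depends on the regularity of the interaction function. Our lower bounds use a specified initial graph and do not cover adaptive step sizes or other algorithms. Whether they persist from the smoothness-only estimate, or under line search, remains open.

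## Appendix A. Proof of Theorem 1

Write $s_k=\|W^{k+1}-W^k\|$. The following lemma applies on $\mathcal S$ or on the face of a component.

**Lemma 2.** *Let $\nabla\ell$ be $L$-Lipschitz, and let $W^{k+1}=\operatorname{Proj}(W^k-\gamma g_k)$. Suppose that $\rho\in(0,1)$ and*
$$\|g_k-\nabla\ell(W^k)\|\le Le_k,\qquad e_0=0,\qquad e_{k+1}\le\rho(e_k+s_k).$$
*If $\gamma\le(1-\rho)^2/(4L)$, then $V_k=\ell(W^k)+Le_k^2/(1-\rho)$ satisfies*
$$V_k-V_{k+1}\ \ge\ \frac{s_k^2}{2\gamma}+\frac{Le_k^2}{2}\ \ge\ \frac{\gamma}{16}\,r_0(W^{k+1})^2. \tag{4}$$

*Proof.* Smoothness and the projection inequality give
$$\ell(W^{k+1})\le\ell(W^k)-(1/\gamma-L)s_k^2+Le_k^2/2.$$
Convexity of the square gives $e_{k+1}^2\le\rho e_k^2+s_k^2/(1-\rho)$. Since $L+L/(1-\rho)^2\le1/(2\gamma)$, the first inequality follows.

The matrix $(W^k-W^{k+1})/\gamma-g_k$ lies in the normal cone at $W^{k+1}$. Hence $r_0(W^{k+1})\le2s_k/\gamma+Le_k$, which gives the second inequality. ∎

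We verify the hypotheses for TTGD. The row sums of $W$ equal $c$, so
$$\|\bar y(W)-\bar y(W')\|_\infty\le Y^2\sqrt N\,\|W-W'\|.$$
By (1), $\mu\ge0$ and $\|\mu\|_1\le NY$. Subtracting the equations for $\mu=\mu(W,y)$ and $\mu'=\mu(W',y')$ gives
$$\|\mu-\mu'\|_1\le NY^2\big(\|y-y'\|_\infty+\sqrt N\|W-W'\|\big).$$
Since $\|f(y)\|\le\sqrt NY$, we obtain
$$\|g(W,y)-g(W',y')\|\le C\big(N^2\|W-W'\|+N^{3/2}\|y-y'\|_\infty\big).$$
The update of $y$ contracts toward $\bar y(W^k)$ in the maximum norm, with factor $\rho=1-\alpha(1-c)$. Thus Lemma 2 applies with $L=CN^2$ and
$$e_k=\|y^{k+1}-\bar y(W^k)\|_\infty/(Y^2\sqrt N).$$
Summing (4) proves the first claim.

Now let $f$ be analytic, and allow constants to depend on the run. By the implicit function theorem, $\ell$ is analytic near the polytope $\mathcal S$. Its restriction to $\mathcal S$ is therefore subanalytic and continuous on a closed domain. By [14, Theorem 3.1], near each stationary point $W^*$ we have $|\ell(W)-\ell(W^*)|^\vartheta\le Cr_0(W)$ for some $\vartheta<1$.

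By (4), $V_k$ decreases to a limit $V_\infty$, and $e_k$ and $r_0(W^k)$ tend to zero. So every cluster point is stationary and has value $V_\infty$. By compactness, a single $\vartheta\in(1/2,1)$ works for all late iterates. For $v_k=V_k-V_\infty$ and large $k$, this gives
$$v_{k+1}^{2\vartheta}\le C\big(r_0(W^{k+1})^2+e_{k+1}^2\big)\le C(v_k-v_{k+1}).$$
A value $v$ is thus halved within $O(v^{1-2\vartheta})$ steps. Hence $v_k=O(k^{-1/(2\vartheta-1)})=o(1/k)$. Summing (4) over $\lfloor K/2\rfloor\le k<K$ gives the rate $o(K^{-2})$. ∎

## Appendix B. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix a row $i$ and put $G=\max_{l\in\Gamma(i)}g_{il}$. We have $0\le\mu_if(y_j)\le NY^2$, so (3) gives $g_{ij}\ge G$ for $j\notin\Gamma(i)\cup\{i\}$.

The projected row has entries $(W_{ij}-\gamma g_{ij}-\zeta)_+$, with $\zeta$ chosen to make their sum $c$. At $\zeta=-\gamma G$, the entries in $\Gamma(i)$ already sum to at least $c$. Hence $\zeta\ge-\gamma G$, and all other entries vanish. ∎

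*Proof of Proposition 1.*

**Step 1: removing negative coefficients.** For each $i<j$ with $A_{ij}<0$, add $|A_{ij}|$ squares $(w+p_i+p_j)^2$ to $Q$, each with a new free auxiliary variable $w$. This leaves $F$ unchanged and makes all off-diagonal coefficients nonnegative. Row sums stay bounded in terms of $B$. We keep the notation $Q,A,p$ for the enlarged program, which has $n'\le Cn$ variables.

**Step 2: the nodes.** Put $\tau=0$ in the linear case and $\tau=\lambda c^3/4$ in the nonlinear case. For an integer $m$, define $\kappa$ and $\Delta_i>0$ by
$$\kappa=\frac{m\lambda^2}{8\beta},\qquad \frac{2\beta}{\Delta_i^2}+\tau=\kappa\sum_jA_{ij}.$$
Choose $m$ large enough that $\Delta_i\le\min\{1/2,2\beta/\lambda\}$. In the nonlinear case, also require $\Delta_i\le1/(4n')$. The $\Delta_i$ are bounded below by a positive constant. In both cases, $f(t)=t$ on $[0,1/2]$.

Create the following nodes. Unspecified benefits are zero.

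- *Anchors.* For each $i$, create two pairs of nodes. The members of a pair listen only to each other. The first pair has benefit $(1-c)\Delta_i$. The equilibrium actions of the two pairs are $\Delta_i$ and $0$.
- *Selectors.* Node $i$ listens to one member of each of its pairs, with weights $\omega_i$ and $c-\omega_i$. Its equilibrium action is $y_i=\Delta_i\omega_i$. Identify $p_i$ with $y_i$ if $p_i$ is constrained, and with $y_i-c\Delta_i/2$ otherwise. This defines $z(W)$.
- *Readers.* For each $i<j$, create $mA_{ij}$ nodes that listen to selectors $i$ and $j$. Each has weights $c/2+\xi$ and $c/2-\xi$, with its own variable $\xi\in[-c/2,c/2]$.

In the nonlinear case, add two *sensors* for each $i$. The first has benefit $b_i'$ and listens only to selector $i$. The second listens only to the first. Choose the $b_i'$ so that the intervals $[b_i',b_i'+c^2\Delta_i]$ are disjoint subsets of $(1/2,1)$. On these intervals, prescribe
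$$f''(b_i'+cy_i)=-\frac12-\frac{\kappa\,\theta_i''(p_i)}{\lambda c^3}.$$
With $\eta_0=\lambda c^3/(2\kappa)$, these values lie in $[-1,0]$. Extend $f''$ continuously, with values in $[-1,0]$ and support in $[1/2,1]$. Then $1/2\le f'\le1$, so H1 holds. The two sensors contribute
$$-\lambda(b_i'+cy_i)-\lambda cf(b_i'+cy_i)=\tau y_i^2+\kappa\theta_i(p_i)+\text{an affine function of }y_i$$
to $\ell$.

**Step 3: the objective.** Step 4 makes the two entries of $D$ used by each reader equal. It also gives the two entries used by selector $i$ any prescribed difference $d_i$.

Up to affine functions of $p$, selector $i$ contributes $2\beta y_i^2/\Delta_i^2$ to $\ell$, and a reader contributes
$$2\beta\xi^2-\lambda\xi(y_i-y_j)=2\beta\Big(\xi-\frac{\lambda(y_i-y_j)}{4\beta}\Big)^2-\frac{\lambda^2}{8\beta}(y_i-y_j)^2.$$
Use the identity
$$\sum_i\Big(\sum_jA_{ij}\Big)y_i^2-\sum_{i<j}A_{ij}(y_i-y_j)^2=y^\top Ay,$$
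and choose the $d_i$ to match the linear terms. On the entire face we obtain
$$E=Q(p)+\frac{2\beta}{\kappa}\sum_{\text{readers}}\Big(\xi-\frac{\lambda(y_i-y_j)}{4\beta}\Big)^2. \tag{5}$$
In the linear case, $|d_i|\le C$.

**Step 4: the signals.** Assign depth 0 to anchors, 1 to selectors, 2 to readers and first sensors, and 3 to second sensors. Put $\Lambda'=\Lambda+\max_i|d_i|$. Define a symmetric matrix $Z$ by
$$Z_{jl}=Z_{lj}=(4-\operatorname{depth}j)\Lambda'\qquad\text{for }l\in\Gamma(j),$$
with all other entries zero. Then subtract $d_i$ on the link between selector $i$ and its first anchor.

For large $t$, the matrix $(tI+Z)/2$ is a Gram matrix. Its vectors have squared distances $t-Z_{jl}$. After scaling by $\sqrt{2M}$, they are signals that satisfy (3) and the requirements of Step 3.

**Step 5: properties (a) and (b).** Let $u=(v,w,\xi)$ collect all auxiliary variables. The face is a box in the orthogonal coordinates $(z,u)$, whose scale factors are bounded above and below.

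Equation (5) gives $E\ge F(z)$. Take $a_0<c\min_i\Delta_i/4$. A small $z$ is then interior to its box, and the minimizing $v$ and $w$ lie in theirs. The minimizing $\xi$ also lies in its box, since $\lambda|y_i-y_j|/(4\beta)\le c/2$. This proves (a).

The function $E$ has a $C$-Lipschitz gradient. It is $a$-strongly convex in $u$: replacing $w$ and $\xi$ by the expressions inside their squares is a triangular change of variables with three blocks, and both it and its inverse have bounded norm. For small $z$, with minimizer $u^*$, it follows that
$$\|u-u^*\|\le Cr_0,\qquad E-F(z)\le Cr_0^2,\qquad\|\nabla_zE(z,u)\|\le Cr_0.$$
Since $\nabla F(z)=\nabla_zE(z,u^*)$, this proves (b). ∎

We need one further property. **In the linear case, Lemma 2 applies to the component with $L\le C$.** Indeed, $\mu$ does not depend on $y$, and the estimates of the anchors' actions remain exact. Thus the only gradient errors on the face occur in the readers' rows, where $\mu=1$. Let $e_k$ be the Euclidean norm of $y^{k+1}-\bar y(W^k)$ restricted to the selectors. Each selector has at most $C$ readers, so the gradient error is at most $Ce_k$. Finally, $e_{k+1}\le(1-\alpha)(e_k+s_k)$.

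## Appendix C. Proof of Theorem 2

We use the following observation here and in Appendix D.

**Lemma 3.** *Let $F=\Theta(z_0)+\sum_{i=1}^n\Psi_i(z_{i-1},z_i)$. Suppose that $|\partial_1\Psi_i|\le\sigma_i|\partial_2\Psi_i|$ for all $i$ at some point. At that point,*
$$|\partial_2\Psi_i|\le\sum_{j\ge i}\sigma_{i+1}\cdots\sigma_j\,|\partial_{z_j}F|,\qquad |\Theta'(z_0)|\le\sum_{j\ge0}\sigma_1\cdots\sigma_j\,|\partial_{z_j}F|.$$

*Proof.* Use $\partial_{z_i}F=\partial_2\Psi_i+\partial_1\Psi_{i+1}$ and induct downward from $i=n$, where the second term is absent. ∎

### A. A long valley

Define a multiple of the implicit Lagrangian of [12] by
$$\varphi(p,q)=4(p^2-pq+q^2)-(2p-q)_+^2-(2q-p)_+^2.$$
This function is $C^1$ and has four pieces.

| Signs of $2p-q$, $2q-p$ | $\varphi$ | $\nabla\varphi$ |
|---|---|---|
| $+,+$ | $4pq-p^2-q^2$ | $2(2q-p,\ 2p-q)$ |
| $+,-$ | $3q^2$ | $(0,6q)$ |
| $-,+$ | $3p^2$ | $(6p,0)$ |
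| $-,-$ | $4(p^2-pq+q^2)$ | $4(2p-q,\ 2q-p)$ |

Inspecting the pieces shows that $\varphi=0$ when $\min(p,q)=0$, and that
$$\varphi\ge2\min(p,q)^2,\qquad\partial_1\varphi\cdot\partial_2\varphi\ge0. \tag{6}$$

For an integer $d\ge1$, put $\delta=a_1/d$ and $R_j=4(2d-j)\delta$. In the variables $z=(x_0,u_0,x_1,\dots,u_{d-1},x_d)$, define
$$F(z)=-\delta^2x_0+\sum_{j=0}^{d-1}\Big[\varphi(x_j-u_j,\ 2R_j-x_j-u_j)+\varphi(x_{j+1},\ x_{j+1}-2u_j+4\delta)\Big].$$
Since $-t_+^2=\min_{v\ge0}(v^2-2vt)$, the function $F$ comes from a program with $O(d)$ variables, an absolute bound $B$, and $\theta_i=0$. Apply the linear case of Proposition 1. As $R_0=8a_1$, we can choose the constant $a_1$ so that every $z$ with $\|z\|_\infty\le3R_0$ is small.

By (6), Lemma 3 applies everywhere with $\sigma_i$ alternately equal to $1$ and $2$. The Cauchy–Schwarz inequality gives
$$\|\nabla F(z)\|\ge\delta^22^{-d-1}\qquad\text{for all }z. \tag{7}$$

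Start at $z=0$ with $E=F(0)=0$. Let $\gamma$ be at most a sufficiently small constant. This holds in part (i) if $C_0$ is large, because there $\gamma\le1/C_0$. We have $E\ge-\delta^2$ on the face, so (4) gives
$$E(W^k)\le0,\qquad\sum_ks_k^2\le2\gamma\kappa\delta^2\le\delta^2. \tag{8}$$
At every iterate, therefore, $x_0\ge0$ and each $\varphi$ term is at most $\delta^2$. By (6),
$$|u_j-\min(x_j,2R_j-x_j)|\le\delta,\qquad|x_{j+1}-(2u_j-4\delta)_+|\le\delta. \tag{9}$$

Let $K_*$ be the first time that $x_0\ge2R_0$, possibly infinite. For $k<K_*$, (9) gives $\|z(W^k)\|_\infty\le2R_0$. By (2), the exact step from $W^k$ has length at most $\delta$, so it ends at a small $z$. Combining (2), (7) and Proposition 1(b), we obtain
$$r_\gamma(W^k)\ge a\,d^{-2}2^{-d}\qquad(k<K_*). \tag{10}$$

We next bound $K_*$ from below, assuming it is finite. Call $x_j$ *low* if $x_j\le\delta$ and *high* if $x_j\ge2R_j$. A *passage* is a time interval that begins in one of these states and ends in the other. By (9):

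- If $x_j$ is low or high, then $u_j\le2\delta$, so $x_{j+1}$ is low.
- If $|x_j-R_j|\le\delta/2$, then $x_{j+1}\ge2R_j-8\delta=2R_{j+1}$, so $x_{j+1}$ is high.

Steps have length at most $\delta$, so the second event occurs during every passage of $x_j$. Each passage of $x_j$ thus splits into two passages of $x_{j+1}$.

By time $K_*$, the variable $x_d$ has made $2^d$ passages, each covering distance at least $2R_d-\delta\ge d\delta$. By (8) and the Cauchy–Schwarz inequality,
$$K_*\ge\frac{4^dd^2}{2\kappa\gamma}. \tag{11}$$

### B. A hub that forces small steps

Let $n=2\lfloor N/8\rfloor$. Take a hub, $n$ followers and $n$ anchors. The hub listens to all the others, and the followers listen only to the hub. The hub and followers have benefit zero. The anchors form mutually listening pairs with benefit $1-c$, so their action is $1$.

Put $\eta=\alpha^2(1-\alpha)c^2/2$ and $d_h=\lambda(1+cn)(1+\eta)$. Choose $2n$ unit vectors in dimension $O(\log n)$ with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability.

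Place the hub at the origin, each follower at radius $R$ in its own direction, and each anchor pair at radius $\sqrt{R^2+d_h}$ in its own direction. Let $D$ consist of the squared distances. Condition (3) holds when $R^2\ge2\Lambda$.

By symmetry, the hub gives weight $c\omega/n$ to each anchor and $c(1-\omega)/n$ to each follower. Start at $\omega^0=0$. The action estimates of the hub and followers start at zero and satisfy
$$y_h^{k+1}=(1-\alpha)y_h^k+\alpha c\big(\omega^k+(1-\omega^k)y_f^k\big),\qquad y_f^{k+1}=(1-\alpha)y_f^k+\alpha c\,y_h^k.$$
In particular, $0\le y_h^k\le c$ and $0\le y_f^k\le c^2$.

Equation (1) gives $\mu_h=(1+cn)/(1-c^2+c^2\omega)$. The hub's update is therefore
$$\omega^{k+1}=\operatorname{Proj}_{[0,1]}\Big(\omega^k-\frac{\gamma n}{2c}G_k\Big),$$
where
$$G_k=\lambda(1+cn)(1+\eta-\chi_k)+\frac{2\beta c}{n}(2\omega^k-1),\qquad\chi_k=\frac{1-y_f^{k+1}}{1-c^2+c^2\omega^k}.$$

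If $\omega^k=1$, then $\chi_k\le1$, so $G_k\ge\lambda cn\eta$. At $k=0$, we have $\chi_0=1/(1-c^2)\ge1+2\eta$. If $\omega^{k-2}=\omega^k=0$, then
$$c^2-y_f^{k+1}\ge\alpha c(c-y_h^k)\ge\alpha c(1-\alpha)(c-y_h^{k-1})\ge\alpha^2(1-\alpha)c^2(1-c^2),$$
and again $\chi_k\ge1+2\eta$. In these last two cases, $G_k\le-\lambda cn\eta$.

By induction, $\omega^k$ alternates between $0$ and $1$ whenever $\gamma\ge\gamma_*:=2/(\lambda\eta n^2)$. For large $C_0$, we have $\gamma_*\le C_0/N^2$.

With the exact equilibrium, $\chi$ equals $1/(1-c^2)$ at $\omega=0$ and $1-c^2$ at $\omega=1$. So the exact step also switches endpoints. Hence
$$r_\gamma(W^k)\ge\frac{c\sqrt{2/n}}{\gamma},\qquad r_0(W^k)\ge r_{\gamma_*}(W^k)\ge aN^{3/2}.$$
This proves (ii) for any instance containing the hub component.

### C. Combining the components

Take the hub component and as many copies of the valley as fit into $N/4$ nodes. The remaining nodes, at least two in number, form a component with identical signals and zero benefits, in which all listen to one another.

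If $d$ is at most a small constant times $N$, there are at least $aN/d$ copies. All follow the same trajectory. By (10), for a constant $a_2\le1$,
$$r_\gamma(W^k)^2\ge a_2Nd^{-5}4^{-d}\qquad(k<K_*).$$
Choose the largest $d$ for which the right side exceeds $\varepsilon^2$. For large $N$, we have $1\le d\le\log_2(N/\varepsilon)$. The hypothesis $\varepsilon\ge2^{-aN}$ then gives the required bound on $d/N$.

Maximality of $d$ gives $4^dd^2\ge aN/(\varepsilon^2d^3)$. Substituting this and $\gamma\le C_0/N^2$ into (11) proves (i).

The number of signals is $O(d+\log N)$. To bound the initial gap, note that the smallest off-diagonal entry of row $i$ of $D$ lies in $\Gamma(i)$. The entries in $\Gamma(i)$ differ by $O(N)$ for the hub and by $O(1)$ for every other node. The two other terms of $\ell$ vary by at most $\beta N+\lambda NY$ on $\mathcal S$. Thus $\ell(W^0)-\min_{\mathcal S}\ell=O(N)$. ∎

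## Appendix D. Proof of Theorem 3

Fix $d\ge1$ with $4/(d+3)\le\nu$. In this appendix, constants may depend on $d$, but not on $\gamma$ or on the scale $t$.

### A. The instance

Let $t_l=8^{-l}$ for $l\ge1$. Choose a map $T:\mathbb R\to\mathbb R$ that is $C^1$ away from zero and equals the identity outside $\bigcup_l[t_l,4t_l]$. For each $t=t_l$, require that $T$ map $[t,4t]$ into itself, that $|T'|\le C/t$ there, and that
$$T(x)=t\Big(\frac52+\cos\frac{\pi x}{t^2}\Big)\qquad(2t\le x\le3t).$$
The two remaining subintervals are filled by interpolation.

Let $\psi_2(x)=\eta x^3$ on $[-1,1]$, extended affinely as a $C^1$ function, and let $\psi_1=\psi_2\circ T$. Near zero, $|\psi_1'(x)|\le C\eta|x|$. Thus both functions are $C^1$, with Lipschitz constants $O(\eta)$. Take $\eta$ small enough that these are at most $1/2$.

Consider twice the gap in Young's inequality,
$$G_i(x,q)=2\int_0^x(\mathrm{id}+\psi_i)+2\int_0^q(\mathrm{id}+\psi_i)^{-1}-2xq\ \ge0.$$
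It equals $(x-q)^2$ plus univariate $C^2$ functions whose second derivatives are $O(\eta)$. Define
$$\Psi(x,x')=\min_{q,q'}\big[G_1(x,q)+G_2(x',q')+(q-x-q'+x')^2\big],$$
$$F(x_0,\dots,x_d)=\eta x_0^8+\sum_{j=0}^{d-1}\Psi(x_j,x_{j+1}).$$
Since $\partial_q^2G_i\ge4/3$, the function $F$ comes from a program whose bound $B$ does not depend on $\eta$. Fix $\eta$ small enough for the nonlinear case of Proposition 1. The resulting component is our instance.

Let $\zeta=q-x-q'+x'$ at the minimizer defining $\Psi$. The optimality conditions are
$$q=(\mathrm{id}+\psi_1)(x-\zeta),\qquad q'=(\mathrm{id}+\psi_2)(x'+\zeta).$$
They give $3\zeta=\psi_1(x-\zeta)-\psi_2(x'+\zeta)$ and $0\le G_i\le\frac32\zeta^2$. Consequently,
$$\zeta^2\le\Psi\le4\zeta^2,\qquad2|\zeta|\le|\psi_1(x)-\psi_2(x')|\le4|\zeta|, \tag{12}$$
$$\partial_1\Psi=2\big(\psi_1(x)-\psi_1(x-\zeta)\big),\qquad\partial_2\Psi=2\big(\psi_2(x')-\psi_2(x'+\zeta)\big). \tag{13}$$

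### B. Estimates at one scale

Let $t=t_l$ be sufficiently small. Call $x$ *$t$-regular* if
$$x_0\ge0.6t,\qquad F(x)\le2\eta(7t)^8.$$
At such a point, $x_0\le7.7t$, and every $\zeta$ is $O(t^4)$.

On $(t/2,8t)$, the map $T$ is the identity except on its invariant interval $[t,4t]$. Using (12) and $|u^3-v^3|\ge\frac34u^2|u-v|$, induction on $j$ gives
$$|x_{j+1}-T(x_j)|\le Ct^2,\qquad x_j\in[0.55t,\,7.8t]. \tag{14}$$
In particular, $x$ is small in the sense of Proposition 1.

On $(t/2,8t)$, we have $|\psi_1'|\le Ct$ and $\psi_2'\ge at^2$. By (13), Lemma 3 applies with $\sigma_i=C/t$. Since $8\eta x_0^7\ge at^7$, it gives
$$\|\nabla F(x)\|\ge at^{d+7}. \tag{15}$$

Suppose also that $x_0\le7t/8$. By (14), all arguments in (13) then lie in $(t/2,t)$, where $\psi_1=\psi_2$. Lemma 3 now applies with $\sigma_i=C$ and gives $at^2|\zeta|\le|\partial_2\Psi|\le C\|\nabla F\|$ for every term. By (12),
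$$F(x)\le\eta(7t/8)^8+Ct^{-4}\|\nabla F(x)\|^2. \tag{16}$$

### C. The trajectory

Fix a large $l_0$. Start with $x_j=5t_{l_0}$ for all $j$, and with $E=F=\eta(5t_{l_0})^8$. The estimates of Appendix A also hold on the face, so Lemma 2 applies there. Normalize its Lyapunov function in the same way as $E$, obtaining a nonincreasing sequence
$$U_k=E(W^k)+Ce_k^2\ge0.$$

Let $k_l$ be the first time that $x_0\le5t_l$. We prove by induction on $l\ge l_0$ that
$$k_l<\infty,\qquad x_0^{k_l}\ge4.9\,t_l,\qquad U_{k_l}\le2\eta(7t_l)^8. \tag{17}$$
This holds for $l_0$, with $k_{l_0}=0$. Assume it for $l$, and write $t=t_l$. By (4),
$$\sum_{k\ge k_l}s_k^2\le C\gamma t^8. \tag{18}$$

*The residual stays large.* For $k_l\le k\le k_{l+1}$, (18) gives $x_0^k\ge5t/8-Ct^4\ge4.9t/8$. Thus $x^k$ is $t$-regular. By (2), so is the endpoint of the exact step from $W^k$. Equations (2) and (15), with Proposition 1(b), give
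$$r_\gamma(W^k)\ge at^{d+7}\qquad(k_l\le k\le k_{l+1}). \tag{19}$$
Theorem 1 now implies $k_{l+1}<\infty$.

*The energy falls before the next scale begins.* Suppose, to the contrary, that $U_{k_{l+1}}>2\eta(7t/8)^8$. Let $k'$ be the last time before $k_{l+1}$ at which $x_0>7t/8$. For $k'\le k<k_{l+1}$, equation (16), Proposition 1(b) and (4) give
$$\eta(7t/8)^8\le U_{k+1}-\eta(7t/8)^8\le Ct^{-4}r_0(W^{k+1})^2+Ce_{k+1}^2\le\frac{C(U_k-U_{k+1})}{\gamma t^4}.$$
Each of these steps decreases $U_k$ by at least $a\gamma t^{12}$, so there are at most $C/(\gamma t^4)$ of them. By (18), their total length is at most $Ct^2$. But $x_0$ falls by at least $t/4$ during these steps. This is a contradiction for small $t$, and (17) follows for $l+1$.

*Each scale takes a long time.* Between times $k_l$ and $k_{l+1}$, the variable $x_0$ crosses $[2t,3t]$. Whenever $x_j$ crosses this interval, it comes within $Ct^4$ of each point $2t+it^2$, for $0\le i\le1/t$, in increasing or decreasing order.

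At these points, $T$ alternates between $7t/2$ and $3t/2$. By (14) and $|T'|\le C/t$, the variable $x_{j+1}$ crosses $[2t,3t]$ at least $1/t$ times during each crossing by $x_j$. Thus $x_d$ travels a distance of at least $t^{1-d}$. By (18) and the Cauchy–Schwarz inequality,
$$k_{l+1}-k_l\ge at_l^{-2d-6}. \tag{20}$$

Finally, let $k_l\le K<k_{l+1}$ with $l>l_0$. Applying (20) at scale $l-1$ gives $K\ge at_l^{-2d-6}$. Applying (19) at all scales up to $l$ gives
$$\min_{k\le K}r_\gamma(W^k)^2\ge at_l^{2d+14}\ge aK^{-(d+7)/(d+3)}\ge aK^{-1-\nu}.$$
For $l=l_0$, the same bound follows directly from (19) after decreasing $a$. ∎
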